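# Annealed Indexed Learning: Near-Optimal Working Sets for Linear Classification from a Biased Index

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Indexed Block Coordinate Descent trains a linear SVM by asking an index for samples that violate the current margin. Its convergence theorem allows arbitrarily biased answers, but does not bound the number of samples read. That number can equal the data size even when there is only one support vector. In this paper, we keep the same index and change the query point to the center of an annealed log-concave density. For L1-loss or L2-loss with $k$ support vectors and $d$ features, the new algorithm reaches relative accuracy $\epsilon$ on the entire data set after reading $O((k+d)\log(d\kappa/\epsilon))$ samples. Here $\kappa=1+CR^2$, where $C$ is the SVM parameter and $R$ bounds the sample norms. The bound is independent of the data size, and the algorithm finally stops at the exact optimum. For L1-loss and $\log^3(1/\epsilon)\le d\le\epsilon^{-1/5}$, we prove that the bound is optimal up to a factor $\log\log(1/\epsilon)$, even among randomized algorithms.

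**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

When training data live on disk, the cost of learning a linear classifier depends largely on how many samples are brought into memory. An SVM is determined by its $k$ support vectors, so one would like this number to follow $k$ rather than the data size $N$.

In [17], Yen et al. pursue this goal with a nearest-neighbor index. Each iteration requests $n$ margin violators and adds them to a working set. Their Theorem 3.2 proves convergence whichever violators are returned, and bounds the number of full iterations by $|S^*|/n$, where $S^*$ is the final working set. However, $|S^*|\ll N$ is only an empirical observation there.

Other methods with guarantees need more access to the data, or depend polynomially on accuracy or conditioning. The cutting-plane solver of [9] and the working set method of [10] scan all samples in each iteration. In [3], Balcázar et al. adapt Clarkson's algorithm [5], which reweights all violators. Core vector machines [16] keep a number of samples polynomial in $1/\epsilon$. Greedy and thresholding methods [15, 18, 2] achieve sparsity about $k$ times a condition number. They need the largest gradient coordinates and restricted strong convexity, which the L1-loss dual generally lacks. For distributed learning with 0/1 loss, the protocol of [7] pays the product of the dimension and the optimal number of errors.

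This paper replaces the unknown $|S^*|$ by an explicit bound, under the same assumption on the index as [17].

| | Theorem 3.2 of [17] | This paper, with $\Lambda=\log(2nd\kappa/\epsilon)$ |
|---|---|---|
| Samples read | up to $N$ | $O((k+nd)\Lambda)$ |
| Full iterations | up to $N/n$ | $O((k/n+d)\Lambda)$ |
| Linear rate | unspecified, on the working set | explicit, on the entire data |

We know of no earlier bound for this problem that is additive in $k$ and $d$, independent of $N$, and logarithmic in both accuracy and conditioning. We also show that the multiplier of $k$ cannot be made constant: no algorithm reads $O(k)+F(d,\epsilon)$ samples, whatever the function $F$.

Our algorithm builds on the center-of-gravity method (see [13, 4]) and on annealing for convex programs [11]. Centroids of exponentially weighted densities also drive the finite-sum method of Dong et al. [6]. In [14], Paes Leme et al. replace hard cuts by log-concave density updates to tolerate corrupted feedback. What we add is a coupling of the temperature to the query threshold, under which each cooling is paid for by the support vectors alone. Our main lower bound adapts the pointer function of Göös et al. [8], in the variant with direct pointers mentioned by Ambainis et al. [1].

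Section 2 fixes the model, and Section 3 gives the algorithm and the main theorem. Section 4 proves the lower bounds. Section 5 discusses implementation.

## 2. DUAL SPARSITY AND INDEX QUERIES

The truncated-loss relaxation of [17] solves a sequence of convex programs, each on the current non-outliers. Fix one such program, with a nonempty sample set $\mathcal D$ of size $N$. Write $z_l=y_lx_l\in\mathbb R^d$, with $\|z_l\|\le R$, and let $\kappa=1+CR^2$. The loss is $L(u)=\max(1-u,0)^p$ with $p\in\{1,2\}$. For $S\subseteq\mathcal D$, define

$$P_S(w)=\tfrac12\|w\|^2+C\sum_{l\in S}L(w^Tz_l),$$

with minimizer $w_S$ and minimum $P_S^*$. For $S=\mathcal D$ we write $P$, $w^*$ and $P^*$. By strong duality, $P^*-P_S^*$ is the dual suboptimality of the best dual vector supported on $S$. An *$\epsilon$-solution* is a vector $w$ with $P(w)\le(1+\epsilon)P^*$.

Let $V$ be the support of any optimal dual solution, for example the sparsest, and let $k=|V|\ge1$. Then

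$$P^*_{S\cup V}=P^*\ \text{ for every }S,\qquad P^*\le P_V(0)=Ck.\tag{1}$$

Let $k(t)\le k$ be the number of $l\in V$ with $L(w^{*T}z_l)\le t$. We will also use

$$L(v)\le t^2L(u)\qquad\text{whenever }t\ge1\text{ and }v\ge tu-(t-1),\tag{2}$$

which holds because $1-v\le t(1-u)$.

Let $S$ be the set of samples read so far. As in [17], *queryIndex*$(w,n)$ returns $n$ samples $l\in\mathcal D\setminus S$ with $w^Tz_l<1$, or all of them if there are fewer. Nothing is assumed about which ones it chooses. Querying at the current iterate can then be very wasteful.

**Proposition 2.1.** *For either loss and every $N$, there is an instance with $d=k=R=1$ and $C=16$ on which Algorithm 1 of [17], started from zero, keeps $|w-w^*|>2/3$ until it has read all $N$ samples.*

*Proof.* Take $1\ge z_1>\dots>z_{N-1}>1/2$ and $z_N=1/4$. Then $w^*=4$ for $p=1$, $w^*=8/3$ for $p=2$, and $V=\{N\}$. Let the index return the violators with largest $z_l$ first.

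After a block minimization, either some $l$ in the block has a positive dual variable, so that $wz_l\le1$, or $w$ has not increased. By induction, $w\le1/\min_{l\in S}z_l$. Thus every unread sample remains a violator, $z_N$ is read last, and $w<2$ until then. □

## 3. ANNEALED INDEXED LEARNING

We describe the algorithm in Sec. 3.1 and analyze it in Sec. 3.2.

### 3.1 Querying at a Center

The algorithm maintains a threshold $\tau\in(0,1/2]$. Its *temperature* is always $\theta=Cn\tau$. Consider the log-concave probability density

$$\mu_{S,\tau}(w)\propto\exp(-P_S(w)/\theta).$$

A point $c$ is a *center* if every closed halfspace containing $c$ has probability at least $1/4$. The centroid is a center, since every halfspace containing the centroid of a log-concave density has probability at least $1/e$ [12].

**Algorithm 1: Annealed Indexed Learning**

**Input:** block size $n$ and any initial set $S$, possibly empty. Set $\tau\leftarrow1/2$ and repeat:

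1. Let $c$ be a center of $\mu_{S,\tau}$, and set $\hat w\leftarrow c/(1-\tau^{1/p})$.
2. Set $B\leftarrow$ *queryIndex*$(\hat w,n)$ and $S\leftarrow S\cup B$.
3. If $\sum_{l\in B}L(c^Tz_l)\le n\tau$:
   - Compute $w_S$ and set $B'\leftarrow$ *queryIndex*$(w_S,n)$.
   - If $B'=\emptyset$, **return** $w_S$.
   - Otherwise set $S\leftarrow S\cup B'$ and $\tau\leftarrow\tau/2$.

An iteration is *cooling* if the test in step 3 holds, and *cutting* otherwise. *Phase $j$* consists of the iterations that start with $\tau=2^{-j}$. The algorithm does not need to know $k$, $N$ or $R$.

The rescaling in step 1 gives

$$\hat w^Tz_l<1\iff L(c^Tz_l)>\tau.\tag{3}$$

Hence every iteration with $|B|=n$ is cutting. In a cooling iteration $|B|<n$, so every sample still unread has loss at most $\tau$ at $c$.

### 3.2 Convergence and Working Set Size

The analysis follows the potential

$$\Psi(S,\tau)=\ln\int_{\mathbb R^d}\exp\Big(\frac{P^*-P_S(w)}{\theta}\Big)\,dw,$$

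which never increases when samples are added. Three lemmas control cutting, cooling, and the range of $\Psi$.

**Lemma 3.1.** *Let $c$ be a center of $\mu=\mu_{S,\tau}$. Then $P_S(c)\le P_S^*+(2d+3)\theta$. Moreover, a cutting iteration decreases $\Psi$ by at least $1/6$.*

*Proof.* For a finite convex function $\phi$, the subgradient inequality shows that $\{\phi\ge\phi(c)\}$ contains a closed halfspace through $c$. This set therefore has probability at least $1/4$.

Let $F(u)=(P_S(w_S+u)-P_S^*)/\theta$. Convexity gives $F(u/2)\le F(u)/2$, so

$$\int e^{-F(u)/2}du\le\int e^{-F(u/2)}du=2^d\int e^{-F(u)}du.$$

Thus $\frac14e^{F(c-w_S)/2}\le\mathbb E_\mu\, e^{F(w-w_S)/2}\le2^d$, and $F(c-w_S)\le2(d+2)\ln2\le2d+3$.

In a cutting iteration, the nonnegative convex function $\phi(w)=C\sum_{l\in B}L(w^Tz_l)$ has $\phi(c)>\theta$. Adding $B$ multiplies $e^\Psi$ by

$$\mathbb E_\mu\, e^{-\phi/\theta}\le\tfrac34+\tfrac1{4e}<e^{-1/6}.\qquad\square$$

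**Lemma 3.2.** *After step 2 of a cooling iteration,*

$$P_S(c)\le P_S^*+(2d+4)\theta,\qquad P^*-P_S^*\le2\theta\Big(2d+4+\frac{k(2\tau)}n\Big).\tag{4}$$

*Proof.* Adding $B$ raises the objective at $c$ by at most $\theta$ and does not lower its minimum. The first inequality follows from Lemma 3.1.

Let $\Delta=P^*-P_S^*$ and $\nu=|V\setminus S|$. Each unread sample has loss at most $\tau$ at $c$. Since $P^*\le P_{S\cup V}(c)$ by (1),

$$\Delta\le(2d+4)\theta+C\tau\nu.$$

At least $\nu-k(2\tau)$ unread samples have loss above $2\tau$ at $w^*$. Evaluating $P$ at $w^*$ gives

$$\Delta\ge2C\tau\,(\nu-k(2\tau)).$$

So $C\tau\nu\le\Delta/2+C\tau k(2\tau)$. Substituting this into the upper bound on $\Delta$ proves the claim. □

**Lemma 3.3.** *For any sets $S_0,S\subseteq\mathcal D$ and any $j\ge1$,*

$$\Psi(S_0,1/2)-\Psi(S,2^{-j})\le\frac{9k}n+dj+\frac d2\ln(nd\kappa).$$

*Proof.* From $P_{S_0}(w)\ge\frac12\|w\|^2$ and (1),

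$$\Psi(S_0,1/2)\le\frac{2k}n+\frac d2\ln(\pi Cn).$$

Let $\tau=2^{-j}$ and $\rho=\sqrt{C/\kappa}$, so that $\rho R\le1$ and $\rho^2\le C$. Consider $w=(1+\tau)w^*+u$ with $\|u\|\le\tau\rho$. By (2), every loss at $w$ is at most $(1+\tau)^2$ times the corresponding loss at $w^*$. Also $\rho\|w^*\|\le\frac12\rho^2+\frac12\|w^*\|^2\le C/2+P^*$. Therefore

$$P_S(w)\le P(w)\le(1+\tau)^2P^*+2\tau\big(\tfrac C2+P^*\big)+\tfrac{\tau C}2\le P^*+7\tau Ck.$$

These vectors $w$ form a ball that contains a cube of side $2\tau\rho/\sqrt d$. Hence

$$\Psi(S,\tau)\ge-\frac{7k}n+d\ln\frac{2\tau\rho}{\sqrt d}.$$

Subtract, using $\pi<4$ and $\ln2<1$. □

We can now state the main result. Let

$$H_j=\sum_{i=1}^jk(2^{1-i})\le kj.$$

**Theorem 3.4.** *For either loss, any $n\ge1$, any initial set, and any valid answers of the index, Algorithm 1 satisfies the following.*

*(i) The number of cutting iterations in phases $1,\dots,j$ is*

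$$T_n(j)\le\frac{54k+12H_j}{n}+(30d+48)j+3d\ln(nd\kappa).\tag{5}$$

*At most $n(T_n(j)+2j)$ samples are read in these phases. At the end of phase $j$,*

$$P^*-P_S^*\le\Delta_j:=2C\big(k+(2d+4)n\big)2^{-j}.\tag{6}$$

*(ii) Let $0<\epsilon\le1$ and $\Lambda=\log(2nd\kappa/\epsilon)$. After $O((k/n+d)\Lambda)$ iterations and*

$$O\big((k+nd)\Lambda\big)$$

*samples read, the algorithm has returned $w^*$ or holds an $\epsilon$-solution $\hat w$ that no unread sample violates. Specifically, the last $\hat w$ of phase $j$ has this property whenever $2^j\ge64\kappa(2d+4)n/\epsilon^2$.*

*(iii) The algorithm stops and returns $w^*$. Suppose $\bar k$ samples have $w^{*T}z_l\le1$ and all others have $w^{*T}z_l\ge1+\gamma$, where $0<\gamma\le1$. Then the whole run reads at most*

$$\bar k+O\Big((k+nd)\log\frac{(k+nd)\kappa}{\gamma}\Big)$$

*samples.*

*Proof.* (i) Halving $\tau$ multiplies the integrand of $\Psi$ by $\exp((P^*-P_S(w))/\theta)$, which is at most $\exp((P^*-P_S^*)/\theta)$. Adding $B'$ beforehand does not lower $P_S^*$. By Lemma 3.2, the cooling that ends phase $i$ therefore increases $\Psi$ by at most $4d+8+2k(2^{1-i})/n$.

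Consider any moment in phase $j$, and let $T$ be the number of cutting iterations so far. Lemmas 3.1 and 3.3 give

$$\frac T6\le\frac{9k}n+dj+\frac d2\ln(nd\kappa)+(4d+8)j+\frac{2H_j}n.$$

This proves (5), and shows that every phase ends. A cutting iteration reads at most $n$ samples and a cooling iteration at most $2n$. Inequality (6) follows from (4).

(ii) First, $P^*\ge C/(8\kappa)$. Indeed, if $R\|w^*\|\ge1/2$, the regularizer is at least $1/(8R^2)$. Otherwise every sample has loss at least $1/4$.

In the cooling iteration of phase $j$, no unread sample violates $\hat w$. Using (2) with $t=1/(1-\tau^{1/p})$, and then (4),

$$P(\hat w)=P_S(\hat w)\le\frac{P_S(c)}{(1-\sqrt\tau)^2}\le\frac{1+8\kappa(2d+4)n\tau}{(1-\sqrt\tau)^2}\,P^*.$$

For the stated $j$, the last factor is at most $(1+\epsilon/8)/(1-\epsilon/8)^2\le1+\epsilon$. The least such $j$ is $O(\Lambda)$, so the counts follow from (i).

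(iii) Every iteration except the last reads a new sample, so the algorithm stops. At that point $P(w_S)=P_S^*\le P^*$, hence $w_S=w^*$.

Let $j\ge1$ be least with $8R^2\Delta_j\le\gamma^2$. Then $j=O(\log((k+nd)\kappa/\gamma))$. After phase $j$, strong convexity of $P_S$, inequality (6) and Lemma 3.1 give

$$\tfrac12\|w^*-w_S\|^2\le P^*-P_S^*\le\Delta_j,\qquad\tfrac12\|c-w_S\|^2\le(2d+3)\theta\le\Delta_j,$$

where $c$ is the center computed for $S$. Thus all later points $c$ and $w_S$ are within $\gamma/R$ of $w^*$, and a sample with $w^{*T}z_l\ge1+\gamma$ has zero loss at all of them. By (3), neither query returns it. So at most $\bar k$ samples are read after phase $j$, and (i) bounds the rest. □

Taking $n=1$ gives $O((k+d)\Lambda)$ samples. Taking $n=\lceil k/d\rceil$ keeps a sample bound of this form and needs only $O(d\Lambda)$ index queries.

The term $H_j$ shows that only support vectors close to the margin pay the logarithm. If $k(t)=O(d+kt)$, then $H_j=O(k+dj)$, and with $n=1$ the algorithm reads only $O(k+d\Lambda)$ samples. The next section shows that such a bound is impossible in general.

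## 4. LOWER BOUNDS

In this section the loss is L1, with $C\le2$ and $R\le2$. A *learner* may be randomized and has unlimited computation. It may name any open halfspace of $\mathbb R^d$. The index returns some unread $z_l$ in that halfspace, or reports that there is none. Empty answers are free, and block queries can be simulated by repetition.

The learner's *budget* is the largest number of samples it reads. It must output an $\epsilon$-solution with probability at least $2/3$ against every valid index. An instance has *at most $k$ support vectors* if some optimal dual solution has at most $k$ nonzero entries.

**Theorem 4.1.**

*(a) Let $J\ge16$ be an integer, $d\ge2J^3$, $k\ge20J^3$ and $\epsilon\le J^{-33J}$. Every learner for instances with at most $k$ support vectors has budget at least $kJ/2560$.*

*(b) There is an absolute constant $\epsilon_0>0$ such that, for $d\ge2$ and $\epsilon\le\min(\epsilon_0,d^{-5})$, every learner for instances with one support vector has budget $\Omega(d\log(1/\epsilon))$.*

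Suppose $\epsilon$ is small and $\ln^3(1/\epsilon)\le d\le\epsilon^{-1/5}$. For $k<d$ use (b). For $k\ge d$ use (a) with $J=\lfloor\ln(1/\epsilon)/(33\ln\ln(1/\epsilon))\rfloor$. Together with Theorem 3.4, this places the optimal budget, for every $k$, between

$$\Omega\Big(\frac{(k+d)\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\quad\text{and}\quad O\big((k+d)\log(1/\epsilon)\big).$$

Fixing a large $J$ and letting $k\to\infty$ in (a) also rules out every bound of the form $O(k)+F(d,\epsilon)$.

### 4.1 Samples as Affine Functions

For an affine function $g$ on $\mathbb R^M$, let $\|g\|=|g(0)|+\|\nabla g\|_1$. Given $\lambda>0$, define

$$z(g)=(1-\lambda^3g(0),\,-\lambda\nabla g),\qquad w(x)=(1,\lambda^2x).$$

Then

$$1-w(x)^Tz(g)=\lambda^3g(x).\tag{7}$$

We identify $g$ with the sample $z(g)$. This map is affine, so an open halfspace that contains a convex combination of some functions contains one of them.

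The *$W$-masks* are the functions $0$, $-Wx_e$ and $W(x_e-1)$, for $e=1,\dots,M$. The *cube* is $[0,1]^M$.

**Lemma 4.2.** *If $g\le0$ on the cube and $\|g\|\le W/2$, then $g$ is a convex combination of $W$-masks.*

*Proof.* With $g_e=\partial g/\partial x_e$,

$$g=\sum_{g_e>0}g_e(x_e-1)+\sum_{g_e<0}|g_e|(-x_e)+\max_{[0,1]^M}g.$$

The constant lies in $[-|g(0)|,0]$, and $-1=(-x_1)+(x_1-1)$. This writes $g$ as a nonnegative combination of masks of total weight at most $2\|g\|/W\le1$. The zero mask takes the remaining weight. □

### 4.2 The Cost per Support Vector

We prove Theorem 4.1(a). The instance has $J$ stages, each a grid with $J$ columns and $J$ rows. In every column, one secret cell hides all later stages. A learner must read a constant fraction of the grid in many stages, while the optimum uses fewer than $2J$ cells of each.

**Construction.** Let $t,i,r\in\{1,\dots,J\}$ denote stage, column and row. There are $M=J^2+J^3$ variables, $x_{ti}$ and $x_{tir}$. Unused features are set to zero. Put

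$$m=\Big\lfloor\frac k{20J^2}\Big\rfloor\ge J,\quad A=2J^3,\quad s_t=J^{-4t},\quad\sigma=s_J,\quad\lambda=\frac1W=\sigma^2,\quad C=\frac1{10J^2m}.$$

The secret consists of a column $j_t$ for each stage and a row $r_{ti}$ for each stage and column, all independent and uniform. Let $x^*$ be the vertex of the cube whose coordinates equal to 1 are exactly the $x_{tj_t}$ and the $x_{tir_{ti}}$. Define

$$\phi_{tir}=Ax_{ti}+x_{tir}-1,\qquad\psi_t=(J^2+1)(x_{tj_t}-1)+J\sum_i(1-x_{tir_{ti}}).$$

Let $u_{ti}=\phi_{tir_{ti}}$ for $i\ne j_t$, and $u_{tj_t}=\psi_t$. On the cube, $\psi_t\le(J^2+1)x_{tj_t}-1$. Therefore

$$u_{ti}(x^*)=0,\qquad u_{ti}\le\phi_{tir_{ti}}\le A\ \text{ on the cube}.\tag{8}$$

The data consist of the following samples.

| Function | Copies of each |
|---|---|
| cell $f_{tir}=\sum_{t'<t}s_{t'}u_{t'i}+s_t(\phi_{tir}+\frac12)$ | $m$ |
| $h_i=\sum_ts_tu_{ti}$ | $4Jm$ |
| $g_i=A\sum_ts_t(1-x_{ti})$ | $2Jm$ |
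| $W$-mask | $J^3m$ |

Each function in the first three rows has norm at most $2A/(J^4-1)\le1$. All samples have $\|z\|\le2$.

**Lemma 4.3.** *The optimum is $w(x^*)$, we have $P^*\le1$, and there are at most $k$ support vectors.*

*Proof.* By (8), $f_{tir}(x^*)$ is positive if $i=j_t$ or $r=r_{ti}$, and negative otherwise. Also $h_i(x^*)=0$ and $g_i(x^*)\ge0$. Assign the dual value $C$ to every copy of the positive cells, of the $h_i$, and of the $g_i$. These are at most $8J^2m$ samples. Write the sum of their functions as $mG$. The derivatives of $G$ satisfy:

| Coordinate $e$ | $x^*_e$ | $\partial_eG/s_t$ |
|---|---|---|
| $x_{ti}$, $i\ne j_t$ | 0 | $\ge4JA-2JA>0$ |
| $x_{tir}$, $r\ne r_{ti}$ | 0 | $\ge0$ |
| $x_{tj_t}$ | 1 | $\le JA+(J^2+4J)(J^2+1)-2JA\le-1$ |
| $x_{tir_{ti}}$ | 1 | $\le(J^2+4J)-4J^2\le-1$ |

In the third row, the three terms come from the stage-$t$ cells, from the later cells together with $h_{j_t}$, and from $g_{j_t}$. In the fourth row, the positive terms come from column $i$, and the negative term comes from $\psi_t$ inside $h_{j_t}$.

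Next assign dual weight to masks that vanish at $x^*$.

- If $x_e^*=0$, give $-Wx_e$ the total weight $\beta_e=Cm\,\partial_eG/W$.
- If $x_e^*=1$, give $W(x_e-1)$ the total weight $\beta_e=(-Cm\,\partial_eG-\lambda)/W$.

These weights are nonnegative because $Cm\sigma\ge\lambda$. Their sum is at most $Cm\|\nabla G\|_1/W\le0.8\lambda$.

With these dual values $\alpha_l$, the last $M$ coordinates of $\sum_l\alpha_lz_l$ equal $\lambda^2x^*$. Its first coordinate lies between $0$ and $0.8(1+\lambda^3)+1.6\lambda<1$. Give the zero mask the weight that raises it to 1.

Spread each mask weight over as few copies as the bound $\alpha_l\le C$ allows. This takes at most $10J^2m$ copies of the zero mask, and at most $M+m\le2J^2m$ copies of the other masks together. The support has size at most $20J^2m\le k$.

We now have $w(x^*)=\sum_l\alpha_lz_l$. By (7), $\alpha_l=C$ for margins below 1 and $\alpha_l=0$ for margins above 1. These are the KKT conditions. Finally, $P^*\le\frac12(1+\lambda^4M)+\lambda^3\le1$. □

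**Lemma 4.4.** *Let $g$ be $h_i$ or a cell of column $i$ in a stage after $t$. Every open halfspace containing $g$ contains $f=f_{tir_{ti}}$ or a mask.*

*Proof.* By (8), on the cube,

$$g-f\le-\frac{s_t}2+\frac{(A+1)s_t}{J^4-1}\le-\frac\sigma4.$$

Let $\eta=\sigma/4$ and $q=f+(g-f)/\eta$. Since $f\le1$ on the cube, $q\le0$ there. Also $\|q\|\le2/\eta\le W/2$. Now $g=(1-\eta)f+\eta q$, and Lemma 4.2 applies to $q$. □

*Proof of Theorem 4.1(a).* Suppose the budget is at most $J^3m/64$. Then no mask is ever exhausted.

**The index.** The masks, the $g_i$ and the stage-1 cells are *visible* from the start. Once all copies of $f_{tir_{ti}}$ have been read, the cells of column $i$ in stage $t+1$ become visible, or $h_i$ does if $t=J$. The index returns the first visible unread sample in the halfspace, in a fixed order of sample names. If there is none, it reports that the halfspace is empty.

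This index is valid. Suppose the halfspace contains an invisible sample of column $i$. Apply Lemma 4.4 to the first stage $t$ for which $f_{tir_{ti}}$ has an unread copy. It gives a visible unread sample in the halfspace.

**Reduction to probes.** Whenever the last copy of a cell $f_{tir}$ is read, record a *probe* $(t,i,r)$. Its answer is:

- "miss", if $r\ne r_{ti}$;
- "hit", if $r=r_{ti}$ and $i\ne j_t$;
- the whole secret of stage $t$, if $r=r_{ti}$ and $i=j_t$.

The last two answers determine $u_{ti}$. So the answers determine all visible samples, and suffice to simulate the index.

By strong convexity and Lemma 4.3, an $\epsilon$-solution is within $\sqrt{2\epsilon}<\lambda^2/2$ of $w(x^*)$, and thus determines $x^*$. Fixing the learner's coins, we obtain a deterministic strategy that makes at most $J^3/64$ distinct probes and names every $j_t$ with probability at least $2/3$.

**One stage.** Let $E_t$ be the event that the strategy makes at most $J^2/32$ probes in stage $t$ and names $j_t$ correctly. Consider a modified run in which every stage-$t$ probe with $r=r_{ti}$ is answered only by "hit". Stop this run before it exceeds $J^2/32$ probes in stage $t$, or if its answers become inconsistent. The modified run is independent of $j_t$.

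In this run, a stage-$t$ probe in a column with fewer than $J/2$ earlier stage-$t$ probes hits with conditional probability at most $2/J$. Such probes give at most $J/16$ hits in expectation. At most $J/16$ columns receive $J/2$ or more stage-$t$ probes, and each has at most one hit. So the expected number of columns hit is at most $J/8$, and $j_t$ is among them with probability at most $1/8$.

If $j_t$ is not among them, the real run agrees with the modified run until the latter stops. The modified run names $j_t$ with probability at most $1/J$. Hence $\Pr[E_t]\le1/8+1/J\le3/16$.

**All stages.** Fewer than $J/2$ stages can receive more than $J^2/32$ probes. Success therefore implies that at least $J/2$ of the events $E_t$ hold. By Markov's inequality, this has probability at most $3/8$, a contradiction. The budget thus exceeds $J^3m/64\ge kJ/2560$. □

### 4.3 The Cost per Feature

The second construction follows the nested-box idea of Nemirovski and Yudin [13], adapted to free empty answers and a single support vector.

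*Proof of Theorem 4.1(b).* Let $M=d-1$, and let $b$ be the largest integer with $2\epsilon(8d)^49^{5b}<1$. Since $\epsilon d^4\le\epsilon^{1/5}$, we have $b\ge1$ and $b=\Omega(\log(1/\epsilon))$ for small $\epsilon_0$. Put $\lambda=9^{-b}/(8d)$ and $C=2$.

**The instance.** For each coordinate $e$, let $b$ random bits select nested intervals $[0,1]=I_{e,0}\supset\dots\supset I_{e,b}$. Each interval is the left or right third of its predecessor. Let $x_e^*$ be the left endpoint of $I_{e,b}$, and let $w^*=w(x^*)$. The data are:

- the level-$t$ functions $3^{-t}(a-x_e)$ and $3^{-t}(x_e-a')$, for every $I_{e,t}=[a,a']$ with $t\ge1$;
- $Mb$ copies of every 1-mask;
- the sample $z^*=w^*/\|w^*\|^2$.

All margins at $w^*$ are at least 1. The dual value $\|w^*\|^2\le2$ on $z^*$ alone satisfies the KKT conditions. So $w^*$ is optimal, $k=1$ and $P^*\le1$.

Optima of different secrets are at least $2\lambda^23^{-b}>2\sqrt{2\epsilon}$ apart. An $\epsilon$-solution therefore determines all $Mb$ bits.

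**Hidden samples.** Suppose exactly $t-1<b$ bits of coordinate $e$ are exposed. Call the four possible level-$t$ functions of that coordinate its *candidates*. With $\bar a$ the midpoint of $I_{e,t-1}$, they are

$$\pm3^{-t}(x_e-\bar a)+\tfrac12 9^{-t},\qquad\pm3^{-t}(x_e-\bar a)-\tfrac32 9^{-t}.$$

Their convex hull contains every $s(x_e-\bar a)+v$ with $|s|\le3^{-t}$ and $|v|\le9^{-t}/2$. It thus contains all deeper functions of coordinate $e$, and the constant $\delta=9^{-b}/2$.

Moreover, $z^*=z(g^*)$ for $g^*(x)=\lambda(\|x^*\|^2-x^{*T}x)/\|w^*\|^2$, and $\|g^*\|\le2\lambda M\le\delta/2$. Write $g^*=\frac12\delta+\frac12(2g^*-\delta)$ and apply Lemma 4.2 to $2g^*-\delta$. It follows that, while any bit is unexposed, $z^*$ and all samples of unexposed levels lie in the convex hull of the candidates and the masks.

**The index.** Suppose the budget is at most $Mb/16$, so that no mask is exhausted. If the halfspace contains an unread mask or an unread sample of an exposed level, return the first one.

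Otherwise, as long as it contains a candidate, expose the next bit of the first such coordinate. If a newly exposed sample lies in the halfspace, return it and end the query.

If the loop ends with bits still unexposed, report that there is no sample. This is correct by the previous paragraph. If all bits are exposed, answer according to $z^*$.

Given the history, unexposed bits are uniform, so each exposure returns a sample with probability at least $1/2$. The expected number of exposures is therefore at most $Mb/8$, and all bits are exposed with probability at most $1/8$. When some bit remains unexposed, the learner is correct with conditional probability at most $1/2$. Its success probability is at most $5/8<2/3$, so the budget must exceed $Mb/16$. □

## 5. IMPLEMENTATION ISSUES

### 5.1 Computing a Center

Exact centroids are unnecessary. For an isotropic log-concave density, a halfspace containing a point within distance $t$ of the centroid has probability at least $1/e-t$ [12]. In isotropic coordinates, the mean of $s$ independent draws has expected squared distance $d/s$ from the centroid. So the mean of $\lceil100d/\delta\rceil$ draws is a center with probability at least $1-\delta$. Averaging is used in the same way in [4].

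Log-concave densities can be sampled to small total variation error in polynomial time from evaluations [12]. One evaluation of $P_S$ costs $O(d|S|)$ and uses only samples already read. Step 1 therefore has a randomized polynomial-time implementation with no access to the index.

### 5.2 Solvers and Warm Starts

Computing $w_S$ is an ordinary SVM problem on the working set. It is needed only for exact termination. Parts (i) and (ii) of Theorem 3.4 hold with the same proof if a cooling iteration merely halves $\tau$.

The theorem allows any initial set. In the truncated-loss relaxation, one may keep the previous working set, remove the new outliers, and reset $\tau$. Each convex program is then charged according to its own number of support vectors.

## 6. DISCUSSION AND CONCLUSION

An index that returns arbitrary margin violators suffices to train a linear SVM from $O((k+d)\log(d\kappa/\epsilon))$ samples, however large the data set is. For L1-loss, this is optimal up to a factor $\log\log(1/\epsilon)$ in the range given in Section 4.

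Our bounds count samples and queries, not the search time inside the index. Computing centers costs more than coordinate descent, and we have not evaluated the method experimentally. For L2-loss with very large $d$, dimension-free greedy bounds may be smaller. Closing the $\log\log(1/\epsilon)$ gap and proving a matching lower bound for L2-loss remain open.
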